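# Periodic Strategies Are Average-Cost Optimal in Almost Every Memoryless Team with a Congestion Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite decentralized control systems in which the agents share no information and each acts on its current observation and a common clock. The per-step cost is an expected cost plus an analytic function $H$ of an expected load, and the criterion is the long-run average. We prove two results for Lebesgue-almost every choice of transition kernel, observation kernel, cost and load, with any numbers of states and agents. First, for every such $H$, including the standard case $H=0$, the best strategy of period at most $N$ is within $\exp(-N/\log^{11}N)$ of optimal for all large $N$. Second, if the derivatives of $H$ at some point are nonzero and do not decay too fast, as for exponential, logarithmic and queueing-delay costs, then a periodic strategy is exactly optimal. In that case, agents who know $H$ and observe the cost and load almost surely settle on an optimal strategy after finitely many steps, without resets or shared randomness. Exact optimality for $H=0$ is left open.

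## 1. INTRODUCTION

### 1.1 Motivation

The common information approach [2] turns a decentralized control problem into a centralized one with infinitely many information states. Arabneydi and Mahajan [1] made that problem learnable by truncating a model-independent representation of these states at depth $N$. Their error bound is proportional to $\beta^N/(1-\beta)$, so it says nothing as the discount factor $\beta$ tends to one. Yet in their multi-access experiment, with $\beta=0.99$, the optimal strategy falls into a cycle of length four and truncation loses nothing. We ask whether such behavior is typical when there is no discounting at all. We treat systems without common information, the case singled out in [1, Remark 1].

Periodic strategies have been used as approximations in learning [3] and in sensor scheduling [4]. For systems that forget their initial condition exponentially fast, a theorem of Bressaud and Quas [5] implies that the error with period at most $N$ decays faster than every power of $N$.

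Hunt and Ott [6] conjectured that typical long-run optimization problems over chaotic dynamics have exactly periodic solutions. This is known for generic Lipschitz costs over expanding maps [7]. Measure-theoretic versions have been proved for spaces of cost functions and for generic families in them [8]; see also [9]. These results perturb the cost in an infinite-dimensional space. They do not apply to the prescribed finite-dimensional family that a control model supplies. Particular families have been solved using one-dimensional order structure, and they exhibit aperiodic optima at exceptional parameters [10]–[12]. We know of no published almost-everywhere periodicity theorem for average-cost partially observed control with an arbitrary number of states.

Section 2 collects preliminaries, Section 3 proves the main theorems, Section 4 treats learning, and Section 5 gives an example.

### 1.2 Notation

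Distributions are row vectors, $\|\cdot\|$ is the $\ell^1$ norm or its operator norm, and $\delta_x$ is a point mass. The length of a word $w$ is $|w|$, a *factor* is a contiguous subword, and $\omega^\infty$ is the periodic repetition of $\omega$. An integer is *dyadic* if it is a power of two. The constant $C$ may change from line to line, but never depends on words or their lengths.

### 1.3 System Model

The state $X_t$ takes values in a finite set $\mathcal X=\{x_0,\dots,x_d\}$, $d\ge1$. There are finitely many agents, with finite joint observation space $\mathcal Y=\prod_i\mathcal Y^i$ and finite joint action space $\mathcal U=\prod_i\mathcal U^i$. The system evolves as
$$\mathbf Y_t\sim O(\cdot\mid X_t),\qquad U^i_t=\gamma^i_t(Y^i_t),\qquad X_{t+1}\sim P(\cdot\mid X_t,\mathbf U_t).$$
The *prescription* $\gamma_t=(\gamma_t^i)_i$ belongs to a fixed set $\mathcal G$ of at least two such maps $\mathcal Y\to\mathcal U$. A *strategy* is a sequence in $\mathcal G$.

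For a function $c$ on $\mathcal X\times\mathcal U$, put
$$c_\gamma(x)=\sum_yO(y|x)\,c(x,\gamma(y)),\qquad P_\gamma(x,x')=\sum_yO(y|x)\,P(x'|x,\gamma(y)).$$
The law $\pi_t$ of $X_t$ satisfies $\pi_{t+1}=\pi_tP_{\gamma_t}$. For a word $w$, let $P_w$ be the product of its matrices in order.

Fix a real-analytic function $H$ on an open interval $I$. Given a cost $c:\mathcal X\times\mathcal U\to\mathbb R$ and a load $a:\mathcal X\times\mathcal U\to I$, the per-step cost is
$$f(\pi_t,\gamma_t)=\pi_tc_{\gamma_t}+H(\pi_ta_{\gamma_t})=\mathbb E[c(X_t,\mathbf U_t)]+H\big(\mathbb E[a(X_t,\mathbf U_t)]\big).$$
The usual expected cost is the case $H=0$. The second term can model congestion or risk (Section 5).

### 1.4 Problem Formulation

Let $J^*$ be the infimum over all strategies of $\limsup_T\frac1T\sum_{t\le T}f(\pi_t,\gamma_t)$, and let $J(\omega)$ be this average for the strategy $\omega^\infty$. A *model* is a tuple $\theta=(P,O,c,a)$. "Almost every" refers to Lebesgue measure on its free entries.

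**Problem 1.** For a typical model, how fast does $\min_{|\omega|\le N}J(\omega)$ approach $J^*$? Does it reach $J^*$, and can the agents learn a word that does?

Exact optimality will require the following condition.

**Assumption 1.** There are $a_0\in I$ and $C_0$ such that $|H^{(k)}(a_0)|\ge e^{-C_0k^2}$ for all $k\ge1$.

It holds for every nonzero multiple, however small, of $e^r$, $\log r$, $r\log r$, $1/(1-r)$ and $re^{-r}$. It fails for polynomials.

### 1.5 Main Difficulties

An aperiodic optimum forces near-ties between different sequences of prescriptions. A given nontrivial near-tie occurs for few models, but there are too many candidates for a union bound, and the relevant ones depend on the model. Moreover, two long cycles can have identical short-range statistics, and then they nearly tie in every model. Finally, when $d>1$ there is no order on beliefs that the dynamics must respect.

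### 1.6 Contributions

The following hold for almost every model of Section 1.3.

1. For every analytic $H$, including $H=0$, the error with period at most $N$ is eventually at most $\exp(-N/\log^{11}N)$ (Theorem 1). This is nearly exponential in the number of controller states and needs no discounting.
2. Under Assumption 1, a periodic strategy is exactly optimal (Theorem 2).
3. Under Assumption 1, agents who know $H$ and observe the cost and load identify such a strategy from a single trajectory (Theorem 3).

The thresholds and periods depend on the model, and we do not bound them.

The proofs adapt several known ideas: exchanging the futures of two optimal orbits, as in [13]; divide and conquer for parametric shortest paths [14]; Pólya's use of integer Hankel determinants [15]; and the counting of special factors [16].

## 2. Preliminaries on Words and Analytic Functions

A *language* is a nonempty set of words over $\mathcal G$ that is closed under taking factors and in which every word extends by a letter on either side. Write $p(n)$ for its number of words of length $n$. A word $w$ is *right-special* if it has two one-letter right extensions. A *$\tau$-fork* of $w$ is a pair $(v,v')$ of words of length $\tau$, with different first letters, such that $wv$ and $wv'$ are in the language.

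**Definition 1.** An *$(L,\tau)$-rectangle* is a tuple $(s,s',w,v,v')$ in which $|w|\le L$, the other four words have length $\tau$, the last letters of $s,s'$ differ, and the first letters of $v,v'$ differ. A language *contains* it if it contains $swv$, $swv'$, $s'wv$ and $s'wv'$.

**Lemma 1.** If a language contains no $(L,\tau)$-rectangle, then $p(L)\le|\mathcal G|\,L\,p(\tau)^3$.

*Proof.* Let $\tau<n\le L$. Two distinct words of length $n$ with the same first $\tau$ letters and a common $\tau$-fork give a rectangle around their longest common suffix. So there are at most $p(\tau)^3$ right-special words of length $n$. This bound is trivial for $n\le\tau$. Now sum $p(n+1)-p(n)\le(|\mathcal G|-1)p(\tau)^3$. ∎

The *Rauzy graph* $G_n$ has the words of length $n$ as vertices. Each word of length $n+1$ is an edge from its prefix to its suffix. For the language of a uniformly recurrent sequence, $G_n$ is strongly connected.

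Let $q(n)$ be the greatest common divisor of the lengths of the simple cycles of $G_n$. Then $q(n)\le p(n)$, and $q(n)$ divides $q(n+1)$. An integer $Q$ divides $q(n)$ if and only if there is a *phase map* from the vertices to $\mathbb Z/Q\mathbb Z$ that increases by one along every edge.

The next lemma is a standard Cartan-type estimate.

**Lemma 2.** Let $\Theta\subset\mathbb R^D$ be a convex body. Let $\Phi$ be holomorphic and bounded by a fixed constant on a fixed complex neighborhood of $\Theta$. If $\max_\Theta|\Phi|\ge e^{-R}$ with $R\ge1$, then for $0<\eta<1$,
$$\operatorname{vol}\{\theta\in\Theta:|\Phi(\theta)|\le\eta\}\le CR\,\eta^{1/(CR)}.$$

*Proof.* Restrict $\Phi$ to a segment from a maximizer to the boundary of $\Theta$, parametrized by $[0,1]$. After scaling and a fixed conformal change of variable, we obtain $\varphi$ on the unit disc with $|\varphi|\le1$ and $|\varphi(0)|\ge e^{-CR}$. The segment becomes $[0,r]$ for a fixed $r<1$.

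By Jensen's formula, $\varphi$ has at most $CR$ zeros $t_i$ in $|t|<(1+r)/2$. Dividing by their Blaschke product and applying Harnack's inequality gives $|\varphi(t)|\ge e^{-CR}\prod_i|t-t_i|$ on $[0,r]$. Thus the sublevel set on the segment has length at most $CR\eta^{1/(CR)}$. Integrate in polar coordinates. ∎

**Lemma 3** (Warren's bound; see [17]). For fixed $D$, any $k$ real polynomials of degree at most $\Delta\ge1$ in $D$ variables realize at most $(Ck\Delta)^D$ sign vectors in $\{-,0,+\}^k$.

## 3. Approach

Step 1 attaches a nearly optimal language to each model. Step 2 shows that a given rectangle rarely belongs to it. Step 3 deduces that the language is very small. Step 4 shows that an aperiodic optimum would nevertheless produce rectangles.

### 3.1 Step 1: The Nearly Optimal Language

Fix $\rho\in[\frac12,1)$, $\sigma\in(0,\rho]$, a bound on $|c|$, and a compact interval $I_0\subset I$. Under Assumption 1, take $a_0$ in the interior of $I_0$. Let $\Theta$ be the convex body of models in which $c$ obeys the bound, $a$ takes values in $I_0$, and any two rows of $P$ are within distance $2\rho$.

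Let $A_w$ be the restriction of $P_w$ to zero-sum row vectors. Let $\Theta'\subset\Theta$ be the set where $\|zA_\gamma\|\ge\sigma\|z\|$ for all such $z$ and all $\gamma$. Then
$$\|A_w\|\le\rho^{|w|}\ \text{ on }\Theta,\qquad\|A_w\|\ge\sigma^{|w|}\ \text{ on }\Theta'.\tag{1}$$
Each $\det A_\gamma$ is a nonzero polynomial in $\theta$, so countably many sets $\Theta'$ cover almost all models. We work in one of them.

Fix a distribution $\pi^\circ$. Let $F(\pi,w)$ be the total cost of playing $w$ from $\pi$. By (1), it is Lipschitz in $\pi$, uniformly in $w$. If $\pi_\omega$ is the fixed point of $P_\omega$, then $J(\omega)=F(\pi_\omega,\omega)/|\omega|$ for every initial law.

We also use complex parameters, keeping all row sums equal to one. On a small complex neighborhood of $\Theta$, the $A_\gamma$ remain uniform contractions in the norm $\max_\phi\|\operatorname{Re}(e^{i\phi}z)\|$. Summing a geometric series shows that $\pi^\circ P_w$ stays close to its value at a nearby real parameter, uniformly in $w$. Hence the functions $\theta\mapsto J(\omega)$ are holomorphic and uniformly bounded on one fixed neighborhood.

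The discounted value functions are uniformly Lipschitz by (1). Normalize them at $\pi^\circ$ and let the discount factor tend to one. The Arzelà–Ascoli theorem gives a function $V$, with Lipschitz constant $C$, such that
$$J^*+V(\pi)=\min_\gamma\,[f(\pi,\gamma)+V(\pi P_\gamma)].$$
Telescoping identifies the constant as $J^*$. Define the *slack*
$$S(\pi,w)=F(\pi,w)-|w|J^*+V(\pi P_w)-V(\pi).\tag{2}$$
It is nonnegative, additive along trajectories, and Lipschitz in $\pi$ uniformly in $w$.

The *excess* of $\omega$ is $E(\omega)=|\omega|(J(\omega)-J^*)=S(\pi_\omega,\omega)$. Let $\Lambda_L$ consist of the factors of all $\omega^\infty$ with $E(\omega)\le\sigma^{3L}$, and let $D_L$ be its set of words of length $L$. The sets $\Lambda_L$ decrease with $L$. Every $w\in\Lambda_L$ has slack at most $|w|\sigma^{3L}$ from some distribution.

**Lemma 4.** There is a uniformly recurrent sequence whose language $\mathcal M$ has the following properties.

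(a) $\mathcal M\subset\Lambda_L$ for every $L$.

(b) If $\omega$ is spelled by a closed walk in the Rauzy graph $G_L$ of $\mathcal M$, then $J(\omega)-J^*\le C\rho^L$.

*Proof.* Take an infinite trajectory of zero slack. The shift-orbit closure of its sequence of prescriptions contains a uniformly recurrent sequence. Each factor of that sequence has zero slack from some distribution.

For (a), embed a given word of $\mathcal M$ in a long word $s\in\mathcal M$. By recurrence, $s\omega\in\mathcal M$ for some $\omega$ ending in $s$. Choose $\pi$ with $S(\pi,s\omega)=0$. Both $\pi P_s$ and $\pi_\omega$ are images of distributions under $P_s$, so they are within $2\rho^{|s|}$. Thus $E(\omega)\le C\rho^{|s|}$, which can be made arbitrarily small.

For (b), at each step the periodic orbit is within $2\rho^L$ of a distribution at which its next letter has zero slack. ∎

In particular $J^*=\inf_\omega J(\omega)$, so the sets $\{\theta:w\in\Lambda_L\}$ are Borel. No measurable choice of $V$ or $\mathcal M$ will be needed.

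### 3.2 Step 2: Rectangles Are Rare

The following estimate does not depend on the length of the middle word.

**Lemma 5.** There is $\kappa>0$ such that, for $2\le\tau\le L$ and every $(L,\tau)$-rectangle, the set of $\theta\in\Theta'$ for which $\Lambda_L$ contains it has volume at most $Ce^{-\kappa\tau}$.

*Proof.* Put $\xi=\pi^\circ P_{sw}$, $\xi'=\pi^\circ P_{s'w}$, $z=\xi-\xi'$ and $\varepsilon=\rho^{\tau/4}$. Define
$$T=F(\xi,v)-F(\xi',v)-F(\xi,v')+F(\xi',v').$$

Suppose $\Lambda_L$ contains the rectangle. Changing the distribution from which $sw$ is played moves its endpoint by at most $2\rho^\tau\|A_w\|$. Hence
$$S(\xi,v)\le3L\sigma^{3L}+C\rho^\tau\|A_w\|\le C\rho^\tau\|A_w\|,$$
and the same holds for the other three pairs. Substitute (2) into $T$. The terms $\tau J^*$, $V(\xi)$ and $V(\xi')$ cancel, and the terminal values of $V$ contribute at most $C\rho^\tau\|z\|$. Therefore
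$$|T|\le C\varepsilon^4\|A_w\|.\tag{3}$$
We bound the volume on which (3) holds using two perturbations that leave $A_w$ unchanged.

*Perturbing the transitions.* Add one zero-sum vector $e$ to every row of $P$. No $A_\gamma$ changes, and $z$ changes by $e\,\Xi A_w$, where
$$\Xi=\sum_{j=1}^{\tau-1}\big(A_{s[j]}-A_{s'[j]}\big)$$
and $s[j]$ is the suffix of length $j$.

Choose $y$ at which the last letters of $s$ and $s'$ prescribe different actions, and let $u$ be the first of these actions. Consider the model with $O\equiv\delta_y$, $P(\cdot|x,u)=\frac12\delta_x+\frac12\pi^\circ$, and all other rows equal to $\pi^\circ$. It lies in $\Theta$, and there $\Xi$ is a scalar matrix with scalar at least $\frac12$. Thus $\max_\Theta|\det\Xi|\ge2^{-d}$.

*Perturbing the cost.* Choose $y'$ with $u':=v_1(y')\ne v_1'(y')$. Add $\varphi(x)$ to $c(x,u')$, where $\varphi(x_0)=0$. Then $T$ changes by a bilinear form $\Psi(z,\varphi)$ whose coefficients depend only on $(P,O)$. Represent $\Psi$ in the bases $\delta_{x_i}-\delta_{x_0}$ and $\mathbf 1_{x_j}$, for $1\le i,j\le d$. When $O\equiv\delta_{y'}$ and all rows of $P$ equal $\pi^\circ$, this matrix is the identity.

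Both $\Xi$ and $\Psi$ are sums of geometrically decreasing terms, so they are uniformly bounded on the complex neighborhood. By Lemma 2, outside a set of volume $C\varepsilon^{1/C}$ both determinants have modulus at least $\varepsilon$. There both inverses have norm at most $C/\varepsilon$.

It follows that $\|\Xi A_w\|\ge\varepsilon\|A_w\|/C$. Along each fiber of the first perturbation, the condition $\|z\|\le\varepsilon^2\|A_w\|$ therefore confines $e$ to a slab of width $C\varepsilon$. Outside these slabs, $T$ is affine in $c$ with gradient of norm at least $\varepsilon^3\|A_w\|/C$. Then (3) confines $c$ to a slab of width $C\varepsilon$. Fubini's theorem completes the proof. ∎

### 3.3 Step 3: The Language Has Nearly Linear Size

**Lemma 6.** For almost every $\theta\in\Theta'$, $\log|D_L|\le L^{1/4}$ for all large dyadic $L$.

*Proof.* Since $D_{m+n}\subset D_mD_n$, the limit $h=\lim\frac1n\log|D_n|$ exists and $|D_n|\ge e^{hn}$. We first show that $h=0$ almost everywhere.

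Fix $m$ and a nonempty set $W\subset\mathcal G^m$. For even $j$ and $L=jm$, draw $s,s',v,v'$ independently and uniformly from $W^j$. Call the draw *successful* for $\theta$ if:

- $sv,sv',s'v,s'v'$ all lie in $D_{2L}$;
- $s,s'$ differ in their last $L/2$ letters, and $v,v'$ differ in their first $L/2$ letters.

A successful draw determines an $(L,L/2)$-rectangle in $\Lambda_L$. By Lemma 5, the success probability has integral at most $Ce^{-\kappa L/2}$ over $\Theta'$. Apply Markov's inequality and the Borel–Cantelli lemma. For almost every $\theta$ and each of the countably many $W$, the success probability is eventually below $e^{-\kappa L/4}$.

Suppose such a $\theta$ has $h>0$. Choose $0<8\delta<\min(h/2,\kappa/4)$ and $m$ with $|D_m|\le e^{(h+\delta)m}$, and take $W=D_m$. Then $sv\in D_{2L}$ with probability at least $e^{-2\delta L}$. Two applications of Cauchy–Schwarz show that all four words lie in $D_{2L}$ with probability at least $e^{-8\delta L}$. The second condition fails with probability at most $2|W|^{-j/2}\le2e^{-hL/2}$. So the success probability eventually exceeds $e^{-\kappa L/4}$, a contradiction.

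Now put $\delta=\kappa/1024$ and fix $W\subset\mathcal G^m$ with $|W|\le e^{\delta m}$. Almost every $\theta$ has $D_m=W$ for some such $W$. For these $\theta$ and $L\ge m$, every word of $\Lambda_L$ is a prefix of a concatenation of words of $W$. There are at most $(L+1)|W|^5e^{2\delta L}$ candidate $(L,L/256)$-rectangles. By Lemma 5 and Borel–Cantelli, almost every such $\theta$ has none for large dyadic $L$. Lemma 1 gives
$$\log|D_L|\le3\log|D_{L/256}|+\log(|\mathcal G|L).$$
Since $256^{1/5}>3$, we obtain $\log|D_L|=O(L^{1/5})$. ∎

Fix a large dyadic $n_0$. Let $\Theta''\subset\Theta'$ be the set where $\log|D_n|\le n^{1/4}$ for all dyadic $n\ge n_0$. It suffices to work in $\Theta''$, and constants may now depend on $n_0$. The next lemma bounds the number of words that occur across all models.

**Lemma 7.** Let $L\ge n_0$ be dyadic and let $b\ge\log L$ be an integer. Let $\mathcal W(L,b)$ be the union of the sets $D_L$ over those $\theta\in\Theta''$ with $\log|D_n|\le b$ for all dyadic $n\le L$. Then
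$$|\mathcal W(L,b)|\le\exp(Cb^2\log L).$$

*Proof.* For each such $\theta$ we construct sets $W_n\supset D_n$, starting from $W_{n_0}=D_{n_0}$, such that $W_{2n}\subset D_nD_n$. In particular,
$$\log|W_n|\le2\min(b,n^{1/4}).$$
We will show that, given $W_n$, there are at most $e^{Cb^2}$ possibilities for $W_{2n}$ as $\theta$ varies. Since there are $O(\log L)$ stages, this proves the lemma.

*Construction.* Fix an integer $M\ge2$ with $\rho^M\le\sigma^6$. Form a graph on the $N=|W_n|^M$ tuples of $M$ blocks from $W_n$, with edges $(w_1,\dots,w_M)\to(w_2,\dots,w_{M+1})$. Give this edge the weight
$$\tilde F(\pi^\circ P_{w_1\cdots w_M},w_{M+1})-nJ^*.$$
Here $\tilde F$ is $F$ with $H$ replaced by a polynomial of degree at most $Cn$ that approximates it on $I_0$ within $\sigma^{6n}/n$. Such a polynomial exists because $H$ is analytic.

Put $ww'$ in $W_{2n}$ if some vertex ending in $(w,w')$ lies on a nonempty closed walk with at most $2^{\lceil\log_2N\rceil}$ edges and weight at most $\sigma^{5n}$.

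*The inclusion $D_{2n}\subset W_{2n}$.* Let $ww'$ be a factor of $\omega^\infty$ with $E(\omega)\le\sigma^{6n}$. Cutting this periodic sequence into blocks aligned with $ww'$ gives a closed walk. Assign to a vertex the potential $V(\pi^\circ P_{w_1\cdots w_M})$. By (1) and (2), each edge of the walk has weight at most its drop in potential plus $Cn\sigma^{6n}$.

Extract a simple cycle through the vertex ending in $(w,w')$. Its weight is at most $CNn\sigma^{6n}$. This is at most $\sigma^{5n}$, because $N\le e^{2Mn^{1/4}}$ and $n_0$ is large.

*The inclusion $W_{2n}\subset D_nD_n$.* A walk that passes the test spells a word of excess at most $\sigma^{5n}+CN\sigma^{6n}\le\sigma^{3n}$. So all its blocks lie in $D_n$.

*Counting.* Regard $J^*$ as an additional variable. The weights are polynomials of degree at most $Cn^2$ in $(\theta,J^*)$. The test can be carried out by $\lceil\log_2N\rceil$ rounds of min-plus matrix squaring, retaining shorter walks, followed by a round of threshold comparisons.

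Once the outcomes of earlier rounds are fixed, each round compares at most $CN^4$ pairs of fixed polynomials of degree at most $Cn^2$. By Lemma 3, the total number of outcomes is at most $(CNn)^{C(\log N+2)}\le e^{Cb^2}$. ∎

**Lemma 8.** For almost every $\theta\in\Theta''$ and all large dyadic $L$, the language $\Lambda_L$ contains no $(L,\tau)$-rectangle for some $\tau=O(\log^3L)$, and
$$|D_L|\le L\log^{10}L.$$

*Proof.* Let $\tau(L,b)$ be the least dyadic integer above $C_1b^2\log L$, and suppose $\tau(L,b)\le L$. For the models in Lemma 7, each of the five words of a rectangle is a prefix of a word of $\mathcal W(L,b)$. If $C_1$ is large, Lemmas 5 and 7 show that those models having an $(L,\tau(L,b))$-rectangle occupy volume at most $L^{-1}e^{-b}$. This is summable over $b$ and dyadic $L$.

For a given $\theta$, put
$$b(L)=\Big\lceil\log L+\max_{n\le L\text{ dyadic}}\log|D_n|\Big\rceil,\qquad\tau=\tau(L,b(L)).$$
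Since $b(L)=O(L^{1/4})$, we have $\tau\le L$ eventually. By Borel–Cantelli, almost every $\theta$ has no $(L,\tau)$-rectangle for large dyadic $L$. Lemma 1 then gives
$$|D_L|\le|\mathcal G|\,L\,|D_\tau|^3.\tag{4}$$

Use $\log|D_\tau|\le\tau^{1/4}$ and the monotonicity of $b$. We obtain
$$b(L)\le C\,b(L)^{1/2}(\log L)^{1/4}+O(\log L).$$
Hence $b(L)=O(\log L)$ and $\tau=O(\log^3L)$. Now (4) yields $|D_L|\le L(\log L)^{O(1)}$. Inserting this bound for $D_\tau$ into (4) gives $|D_L|\le L\log^9L\,(\log\log L)^{O(1)}$. ∎

**Theorem 1.** Let $H$ be real-analytic, possibly zero. For almost every model and all sufficiently large $N$,
$$\min_{|\omega|\le N}J(\omega)-J^*\le\exp(-N/\log^{11}N).$$

*Proof.* Take the largest dyadic $L$ with $L\log^{10}L\le N$, so that $L\ge N/(3\log^{10}N)$. By Lemmas 4(a) and 8, the graph $G_L$ of $\mathcal M$ has at most $N$ vertices. Apply Lemma 4(b) to any simple cycle. ∎

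### 3.4 Step 4: Exact Periodicity

Assumption 1 is in force in this step. For $y\in\mathcal Y$ and $u\in\mathcal U$, define the binary label $\chi(\gamma)=\mathbf 1\{\gamma(y)=u\}$. These finitely many labels separate prescriptions. For a word $\omega$, extended periodically in both directions, define the power series
$$Z_t(\lambda)=\sum_{j\ge0}\chi(\omega_{t-j})\lambda^j,\qquad\mu_k^\omega(\lambda)=\frac1{|\omega|}\sum_{t=1}^{|\omega|}Z_t(\lambda)^k.$$

**Lemma 9.** For almost every $\theta\in\Theta''$ and all large dyadic $L$, the following holds with $N=\lfloor L^{1/4}\rfloor$. For every label, every $k\le N$, and all simple cycles $\omega,\omega'$ of the graph $G_L$ of $\mathcal M$,
$$\mu_k^\omega\equiv\mu_k^{\omega'}\pmod{\lambda^{N+1}}.$$

*Proof.* Eventually $D_L\subset\mathcal W(L,\lceil\log^2L\rceil)$. Every simple cycle is then a prefix of a concatenation of $\lceil\log^{10}L\rceil$ words of that set. So the pair $(\omega,\omega')$ belongs to a list of at most $\exp(C\log^{15}L)$ pairs. The list does not depend on $\theta$, and its words have length at most $L^2$.

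Fix a listed pair for which the coefficients of $\lambda^j$ in $\mu_k^\omega$ and $\mu_k^{\omega'}$ differ, for some $j,k\le N$ and some label $(y,u)$. They differ by at least $1/(|\omega||\omega'|)\ge L^{-4}$. Put $\Phi(\theta)=J(\omega)-J(\omega')$.

Restrict $\Phi$ to the models with $O\equiv\delta_y$, $c=0$, and
$$P(x_1|x,\tilde u)=\lambda\mathbf 1\{x=x_1\}+\tfrac14\mathbf 1\{\tilde u=u\},\qquad a(x,\tilde u)=a_0+\alpha\mathbf 1\{x=x_1\},$$
where the remaining transition probability goes to $x_0$. These models lie in $\Theta$ for $0\le\lambda\le\frac14$ and small $\alpha\ge0$. On a periodic orbit, $\pi_{t+1}(x_1)=Z_t(\lambda)/4$. Hence
$$\Phi(\lambda,\alpha)=\sum_{i\ge1}\frac{H^{(i)}(a_0)}{i!}\Big(\frac\alpha4\Big)^i\big(\mu_i^\omega(\lambda)-\mu_i^{\omega'}(\lambda)\big).$$
Assumption 1 gives $|\partial_\lambda^j\partial_\alpha^k\Phi(0,0)|\ge e^{-CN^2}$.

By Cauchy's estimates, all derivatives of order at most $2N+1$ are bounded by $e^{CN^2}$. So this derivative keeps its sign and half its size on $[0,N\delta]^2$, where $\delta=e^{-C'N^2}$ and $C'$ is large. The $(j,k)$-th finite difference with step $\delta$ equals $\delta^{j+k}$ times an average of the derivative over this square. It is also at most $2^{j+k}\max|\Phi|$ in modulus. Thus
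$$\max_\Theta|\Phi|\ge e^{-CN^3}.$$

If both words are cycles of $G_L$, then $|\Phi(\theta)|\le C\rho^L$ by Lemma 4(b). By Lemma 2, this holds on a set of volume at most $C\exp(-L^{1/4}/C)$. Summing over the list and over dyadic $L$ gives a convergent series, and Borel–Cantelli applies. ∎

**Lemma 10.** For almost every $\theta\in\Theta''$, if the sequence of Lemma 4 is not periodic, then $q(n)\ge n^{1/13}$ for all large $n$.

*Proof.* A uniformly recurrent sequence that is not periodic is not eventually periodic. Since labels separate prescriptions, some labeled sequence is not eventually periodic either. Fix that label. By the Morse–Hedlund theorem, the labeled sequence has more than $m$ factors of each length $m$.

Take $L$ and $N$ as in Lemma 9, and write $q=q(L)$. For $j,k\le N$, the coefficient of $\lambda^j$ in $\mu_k^\omega$ is the same for all simple cycles. Multiplying it by any of their lengths gives an integer. By Bézout's identity it lies in $q^{-1}\mathbb Z$.

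Choose a simple cycle uniformly, then a position on it uniformly, and let $Z$ be the resulting power series. Put $m=\lfloor N^{1/3}\rfloor$. For independent copies $Z^{(1)},\dots,Z^{(m)}$, expansion of the squared Vandermonde determinant gives Heine's identity
$$\det\big(\mathbb E[Z^{i+j}]\big)_{0\le i,j<m}=\frac1{m!}\,\mathbb E\prod_{i<j}\big(Z^{(i)}-Z^{(j)}\big)^2.\tag{5}$$

The series $Z^{(i)}$ have coefficients in $\{0,1\}$. So every nonzero product on the right has lowest-order coefficient exactly one. Every vertex of $G_L$ lies on a simple cycle, so with positive probability the copies are distinct modulo $\lambda^m$. Consequently the lowest-order term of (5) has degree at most $m^3\le N$, and its coefficient lies in $(0,1/m!]$.

The left side shows that this coefficient lies in $q^{-m}\mathbb Z$. Hence $q^m\ge m!$, and $q(L)\ge m/e\ge L^{1/12}/C$. Monotonicity of $q$ gives the claim for all large $n$. ∎

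The last ingredient is purely combinatorial.

**Lemma 11.** No uniformly recurrent sequence has a language that satisfies both of the following for all large $L$:

(a) it contains no $(L,\lceil\log^4L\rceil)$-rectangle;

(b) $q(L)\ge L^{1/13}$ and $p(L)\le L^2$.

*Proof.* Suppose there is one. Let $r(n)$ count the words of length $n$ that are suffixes of right-special words of length $2n$. For large $L$, put $\tau=\lceil\log^4L\rceil$ and $n=\tau^{14}$. Let $K(L)$ count the pairs that are $\tau$-forks of some word of length $4n$.

*There are few forks.* We claim that
$$r(L)\le K(L)\le|\mathcal G|^2\,r(2n)\,r(n)^2.\tag{6}$$

For the first inequality, extend each word counted by $r(L)$ on the left to a right-special word of length $2L$, and choose a $\tau$-fork of the extension. Two different words cannot receive the same fork, since the longest common suffix of their extensions would be the middle of a rectangle.

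For the second, every fork counted by $K(L)$ is a fork of one of the $r(2n)$ words counted by $r(2n)$. Fix such a word $w$, and consider the tree of its right extensions up to length $\tau$. Each branching node $wv$, with $|v|<\tau$, has a length-$n$ suffix counted by $r(n)$.

These suffixes are distinct. This is clear for nodes at the same depth. If two nodes whose depths differ by $0<t<\tau$ had the same suffix, then a factor of $w$ of length $n-\tau$ would recur at distance $t$. The graph $G_{n-\tau}$ would have a closed walk of length $t$, whereas $q(n-\tau)\ge\tau$ by (b). So the tree has at most $r(n)$ branching nodes and at most $|\mathcal G|r(n)$ leaves. This proves (6).

Start from $r(n)\le n^2$ and apply (6) three times. The successive bounds on $r(L)$ and $K(L)$ are $(\log L)^{O(1)}$, then $(\log\log L)^{O(1)}$, and finally
$$K(L)\le(\log\log\log L)^{O(1)}.\tag{7}$$

*There are many forks.* Call $m$ a *jump* if $q(m+1)>q(m)$. By (b), every interval $[x,x^{27})$ with $x$ a large integer contains a jump. So $[4n,L]$ contains at least $(\log\log L)/C$ jumps. We assign them distinct forks.

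Let $m$ be such a jump, and let $\phi$ be a phase map of $G_{m+1}$ modulo $q(m+1)$. There are a word $w$ of length $m$ and letters $\gamma,\gamma'$ with $\phi(w\gamma)\ne\phi(w\gamma')$. Otherwise $w\mapsto\phi(w\gamma)$ would be a phase map of $G_m$, and $q(m+1)$ would divide $q(m)$. Extend $\gamma,\gamma'$ to a $\tau$-fork $(v,v')$ of $w$, and assign it to $m$. It is counted by $K(L)$.

Suppose a later jump receives the same fork. Then $(v,v')$ is also a fork of a word $w'$ with $|w'|\ge m+1$. By (a), $w$ and $w'$ share a suffix of length at least $m-\tau+1$. Therefore $wv$ and $w'v$ have the same suffix $s$ of length $m+1$. Likewise $wv'$ and $w'v'$ have the same suffix $s'$ of that length.

Reading phases along $wv$ and $wv'$ gives
$$\phi(s)-\phi(s')=\phi(w\gamma)-\phi(w\gamma')\ne0.$$
But along $w'v$ and $w'v'$, both $s$ and $s'$ are reached in $\tau$ steps from the same vertex, namely the last $m+1$ letters of $w'$. So $\phi(s)=\phi(s')$, a contradiction.

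Thus $K(L)\ge(\log\log L)/C$, which contradicts (7). ∎

**Theorem 2.** Suppose $H$ satisfies Assumption 1. For almost every model there is a finite word $\omega$ with $J(\omega)=J^*$. The strategy $\omega^\infty$ is optimal among all strategies of Section 1.3, for every initial distribution.

*Proof.* By Lemmas 4(a) and 8, applied at the next dyadic length, $\mathcal M$ satisfies condition (a) of Lemma 11 and has $p(L)\le L^2$ for large $L$. If its sequence were not periodic, Lemma 10 would supply the rest of condition (b), which is impossible. So the sequence is $\omega^\infty$ for some $\omega$. Lemma 4(b) applies to $\omega$ for every $L$, and gives $J(\omega)=J^*$. ∎

**Remark 1.** Assumption 1 enters only through Lemma 9, where it makes every moment of $Z$ visible in the cost. We have no substitute for that lemma when $H$ is a polynomial, and in particular when $H=0$.

## 4. Decentralized Implementation

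A periodic strategy needs only a counter at each agent. It uses a single branch of the representation in [1, Example 1], with the last node sent back to the root. The plant itself is never reset.

For learning, assume that all agents know $\mathcal G$ and $H$, and observe the realized values $c(X_t,\mathbf U_t)$ and $a(X_t,\mathbf U_t)$. As in [1], these signals are used for learning but are not inputs to the strategies being compared. The agents need not know $\mathcal X$ or $\theta$. List the nonempty words by nondecreasing length as $\omega_1,\omega_2,\dots$.

**Algorithm 1.** In round $k=1,2,\dots$:

1. For each $i\le k$, play $\omega_i$ for $k^5$ consecutive periods.
2. For each position $t$ of $\omega_i$, compute the sample means $\hat c_t$ and $\hat a_t$ over these periods. Set $\hat J_i=|\omega_i|^{-1}\sum_t(\hat c_t+H(\hat a_t))$.
3. Output the first $\omega_i$ with $\hat J_i\le\min_{j\le k}\hat J_j+1/k$.

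The procedure is deterministic given the common signals, so all agents produce the same output.

**Theorem 3.** Under Assumption 1, for almost every model, with probability one Algorithm 1 outputs the same exactly optimal word in all but finitely many rounds.

*Proof.* Fix a position of $\omega_i$. Given the history through period $j$, the law of the state at that position in period $j'>j$ is within $2\rho^{j'-j-1}$ of its periodic limit. So each sample mean has mean square error at most $Ck^{-5}$, whatever the starting state. Since $H$ is Lipschitz on $I_0$, Jensen's inequality gives the same bound for $\hat J_i-J(\omega_i)$.

By Chebyshev's inequality, some estimate in round $k$ errs by more than $1/(2k)$ with probability at most $Ck^{-2}$. Almost surely this happens only finitely often.

Let $i^*$ be the first optimal index, which exists by Theorem 2. In all late rounds, $i^*$ passes the test in step 3. Each $i<i^*$ fails it once $J(\omega_i)-J^*>2/k$. ∎

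The rule of preferring the first candidate within a shrinking tolerance follows Cover [18]. The agents are not told when their output has stabilized.

## 5. Example: Multiple Access without Feedback

Consider a Poisson number of users, with mean $\nu$. Each user is an independent copy of a finite device, whose state may describe its battery and channel, and sees a noisy observation of that state. A user in state $x$ taking action $u$ pays $c(x,u)$ and transmits with probability $a(x,u)\in(0,1)$. The team earns one unit when exactly one user transmits. Collisions are not reported and do not affect the devices. All users follow the same sequence of prescriptions.

The number of transmitters at time $t$ is Poisson with mean $\nu\pi_ta_{\gamma_t}$. The expected team cost, divided by $\nu$, is therefore exactly $f(\pi_t,\gamma_t)$ with
$$H(r)=-re^{-\nu r}.$$
Since $|H^{(k)}(0)|=k\nu^{k-1}$, Assumption 1 holds with $I=\mathbb R$. So for every $\nu>0$ and almost every device model, a periodic protocol is optimal among these symmetric protocols.

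The same conclusion holds for a single team whose per-step cost is an expected cost plus the entropic risk $\eta^{-1}\log\mathbb E[e^{\eta\ell(X_t,\mathbf U_t)}]$, for any $\eta\ne0$ and almost every $(P,O,c,\ell)$. Take $a=e^{\eta\ell}$ and $H=\eta^{-1}\log$.

## 6. Conclusion

For almost every finite team of memoryless agents without sharing, periodic strategies approach the optimal average cost at a nearly exponential rate. With a congestion or risk term satisfying Assumption 1, one of them is exactly optimal, and it can be learned without resets from observed costs and loads. The finite cycle observed in [1] thus has a typical counterpart without discounting. Exact periodicity for purely linear costs remains open here, as do extensions to agents with memory and to structured families of measure zero, such as the original two-user channel.
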